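# The least redundancy allowed by non-negativity, monotonicity and additivity: A canonical bivariate partial information decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Information Decomposition (PID) has many competing measures, which disagree even on whether independent sources can carry redundant information. We determine how much redundancy is forced by three requirements modelled on mutual information: non-negative atoms for two sources, monotonicity under processing of each source, and additivity over independent systems. Among the label-invariant bivariate measures with these properties there is a least one. It is the supremum of the coinformation obtained by processing the two sources separately with shared noise. On finite alphabets it is continuous, satisfies the identity property, and is positive exactly when the BROJA redundancy is. The three requirements therefore force mechanistic redundancy: for an AND gate with rare independent inputs, almost all the information in each input must be redundant. They also exclude target monotonicity. For jointly Gaussian systems we prove that Gaussian processing is optimal, which gives the exact range of admissible redundancies for a scalar target.

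## 1 Introduction

Two sources can inform a target redundantly, uniquely, or synergistically. Williams and Beer introduced PID to quantify these contributions [1], but their axioms leave the amount of redundancy open. The review of Liardi *et al.* compares nineteen measures against twenty properties, and suggests that incompatibilities among these properties remain to be found [2]. It also raises a practical question: which conclusions about a system are independent of the choice of measure?

Consider an AND gate with two independent fair inputs. Each input carries 0.311 bits about the output. Some measures count all of this as redundant [1, 3, 4], while others count none of it, because the inputs are independent [9, 10]. Redundancy between independent sources is called *mechanistic* [3], and accepting it has been treated as a modelling decision. Much depends on that decision, since a non-negative, target-monotone measure with the independent identity property must reject it [2, 7].

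Here we show that three classical requirements make the decision for us. We do so by computing, for every system of two sources, the best lower bound on redundancy that they imply. This bound satisfies the same requirements, and so defines a decomposition of its own.

### 1.1 Main contributions

We call a symmetric, label-invariant bivariate measure *admissible* if it has non-negative atoms, cannot increase when a source is processed, and is additive. Our contributions are the following.

- We prove that a least admissible measure exists and give a single-letter formula for it (Theo. 1). On finite alphabets we establish its main properties and approximate it by concave programs (Theo. 2).
- We characterise the finite systems on which every admissible measure is positive (Theo. 3), and show that the forced mechanistic redundancy can approach all the information in a source (Theo. 4).
- We prove that no label-invariant measure obeying the Williams and Beer axioms for up to three sources combines bivariate non-negativity, additivity and target monotonicity (Theo. 5).
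- We reduce the formula for jointly Gaussian systems to a finite-dimensional maximisation, and solve it for exchangeable scalar sources and a scalar target (Theo. 6 and Cor. 1).

## 2 A guide to the properties involved

### 2.1 The bivariate decomposition

A *system* $(X_1,X_2;Y)$ consists of two sources and a target. Juxtaposition denotes a joint variable, and logarithms are to base 2. A redundancy $I_\cap(X_1,X_2;Y)$ determines the unique informations $I(X_i;Y)-I_\cap$ and the synergy $I_\cap-C$, where

$$C(X_1,X_2;Y)=I(X_1;Y)+I(X_2;Y)-I(X_1X_2;Y)$$

is the coinformation. A lower bound on redundancy thus also bounds synergy from below and unique information from above.

### 2.2 A summary of the properties

We use the abbreviations of Ref. [2]. The Williams and Beer axioms are Self-Redundancy **(SR)**, $I_\cap(X;Y)=I(X;Y)$; Symmetry in the sources **(S₀)**; and Monotonicity **(M₀)**. The last says that appending a source cannot increase $I_\cap$, and leaves it unchanged if the new source determines an old one.

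A *bivariate measure* is a real function of the law of a system that satisfies **(S₀)** and is invariant under relabelling of each variable **(EI)**. It is *admissible* if it also has the first three properties of Table 1.

| Name | Symbol | Requirement |
|---|---|---|
| Weak Local Positivity | **(LP₀)** | $\max\{0,C\}\le I_\cap\le\min_i I(X_i;Y)$ |
| Right Monotonicity [7] | **(RM)** | $I_\cap(f(X_1),g(X_2);Y)\le I_\cap(X_1,X_2;Y)$ |
| Additivity [8] | **(AD)** | $I_\cap(X_1X_1',X_2X_2';YY')=I_\cap(X_1,X_2;Y)+I_\cap(X_1',X_2';Y')$ for independent systems |
| Noise Invariance | **(NI)** | $I_\cap(X_1K,X_2K;Y)=I_\cap(X_1,X_2;Y)$ for $K$ independent of $X_1X_2Y$ |
| Identity [3] | **(ID)** | $I_\cap(X_1,X_2;X_1X_2)=I(X_1;X_2)$ |
| Independent Identity | **(IID)** | **(ID)** for independent sources |
| Target Monotonicity [5] | **(TM)** | $I_\cap(X_1,X_2;Y)\le I_\cap(X_1,X_2;YY')$ |
| Strong Symmetry [5] | **(S₁)** | $I_\cap$ is symmetric in sources and target together |

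*Table 1: Properties used in this work. Additivity always refers to systems of two sources.*

It is known that **(RM)** follows from **(S₀)** and **(M₀)** once redundancy is defined for three sources [7]. Conversely, every admissible measure on finite systems extends to any number of sources so as to obey the Williams and Beer axioms. Admissibility also implies **(NI)** and **(IID)** (Lemma 1). Under **(EI)**, property **(IID)** rules out non-negative atoms on the three-source lattice [6, 11], which is why we study the bivariate decomposition.

We do not assume **(ID)**. Nor do we assume that redundancy depends only on the source–target marginals, which is Assumption **(∗)**, or the Blackwell Property **(BP)**, under which a source has no unique information exactly when its channel is a garbling of the other's [4, 7].

### 2.3 A brief history of bounds on redundancy

The interval allowed by **(LP₀)** was noted by Goodwell and Kumar [9] and studied by Van Santen *et al.* [10]. Its lower end is zero whenever the sources are independent. Bertschinger *et al.* obtained a larger lower bound under **(∗)** by maximising coinformation over all couplings of the two channels [4]. The resulting measure $I_\cap^{\mathrm{BROJA}}$ is the only one listed in Ref. [2] with both **(LP₀)** and **(AD)**. However, **(∗)** declares the dependence between the sources irrelevant, which is the very point disputed by opponents of mechanistic redundancy.

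Our lower bound follows the pattern of that argument, with local operations and shared randomness [19] in place of arbitrary couplings. Three other precedents are close. Rauh *et al.* enforced monotonicity by maximising over functions of the target [7]. Gutknecht bounded redundancy by the coinformation of coarse-grained sources, in a system whose sources are dependent [12]. Finally, Weilenmann and Colbeck observed that coinformation can be positive in the triangle causal network [13]. The three-bit distribution in Eq. (3) below is, up to relabelling, their example.

## 3 Results

Formal statements and proofs are collected in the Appendix.

### 3.1 The least admissible measure

A *mask* of a system is a pair of finite-valued variables

$$U=f(X_1,K),\qquad V=g(X_2,K),\qquad K\text{ independent of }X_1X_2Y. \tag{1}$$

Define

$$I_\cap^{\mathrm L}(X_1,X_2;Y)=\sup_{\text{masks }(U,V)}C(U,V;Y). \tag{2}$$

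Masking cannot increase an admissible redundancy. It can, however, destroy more synergy than redundancy, and so expose redundancy that the coinformation of the original system conceals.

Our main result is that $I_\cap^{\mathrm L}$ is admissible and lies below every admissible measure (Theo. 1). The essential point is its additivity: masking several independent systems jointly gains nothing. No argument from admissibility, whatever auxiliary systems it uses, can therefore improve on Eq. (2).

On finite alphabets, $I_\cap^{\mathrm L}$ is continuous, satisfies **(ID)**, and obeys the target chain rule as an inequality. It is also the only admissible measure for which masking can remove almost all synergy at almost no cost in redundancy (Theo. 2).

### 3.2 Mechanistic redundancy and target monotonicity

For a finite system, every admissible measure is positive if and only if the sources are dependent under $\sum_y p(y)p(x_1|y)p(x_2|y)$ (Theo. 3). This is also the condition for $I_\cap^{\mathrm{BROJA}}>0$ [4]. The actual dependence between the sources thus affects how much redundancy is forced, but never whether any is. For a binary target, it suffices that both sources are informative.

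For the AND gate, one shared bit exposes the effect. If $X_1,X_2,K$ are independent fair bits, then

$$C(X_1\vee K,\;X_2\vee K;\;X_1\wedge X_2)=\gamma:=\frac18\log\frac{2^{22}\,5^5}{3^{21}}\approx0.0407. \tag{3}$$

If instead each input equals 1 with probability $\lambda$, at least a fraction $1-2/\log(1/\lambda)$ of its information must be redundant (Theo. 4). This fraction tends to one as the inputs become rare.

The AND output is a function of the two-bit copy $X_1X_2$, to which additivity assigns no redundancy. Hence no admissible measure satisfies **(TM)**, and none satisfies **(S₁)** (Theo. 5).

### 3.3 Gaussian systems and exact ranges

For jointly Gaussian vectors, the value in Eq. (2) is attained by applying linear maps to the sources and adding correlated Gaussian noise (Theo. 6). For exchangeable scalar sources and a scalar target this gives a closed form (Cor. 1).

When one source is a garbling of the other, the admissible values fill the whole interval from $I_\cap^{\mathrm L}$ to $\min_i I(X_i;Y)$ (Prop. 1). This covers all Gaussian systems with a scalar target, for which Barrett showed that **(∗)** selects the upper end [14]. Table 2 gives examples.

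| Gate with independent inputs | Allowed by **(LP₀)** | Admissible values |
|---|---|---|
| AND, fair inputs | $[0,\,0.311]$ | $[\ell,\,0.311]$, where $0.040<\ell<0.111$ |
| AND, $\lambda\to0$ | $[0,\,I(X_1;Y)]$ | $[(1-o(1))I(X_1;Y),\,I(X_1;Y)]$ |
| Sum of two standard Gaussians | $[0,\,\frac12]$ | $[\frac12\log\frac{32}{27},\,\frac12]$ |

*Table 2: Ranges of redundancy, in bits.*

## 4 Discussion

### 4.1 Consequences for the map of properties

For an arbitrary number of sources, the automated search of Ref. [2] returns two maximal sets of properties that retain the Williams and Beer axioms and **(EI)**. Both contain the combination excluded by Theo. 5. They also contain **(BP)** and **(TM)**, whose conflict was already known [7], but that conflict disappears if one drops the decision-theoretic postulate **(BP)**.

Like the incompatibility of local positivity with the target chain rule [2, 11], Theo. 5 uses only analogues of properties of mutual information. Unlike that result, it needs no notion of conditional redundancy. Giving up the chain rule is therefore not enough to keep non-negativity, additivity and target monotonicity together.

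### 4.2 Guidance for applications

The bound $I_\cap\ge I_\cap^{\mathrm L}$ needs only **(LP₀)**, **(RM)** and **(NI)**. A non-negative decomposition that denies mechanistic redundancy must therefore either let redundancy grow when data are discarded, or respond to noise that is independent of the entire system.

In practice, any single mask certifies lower bounds on redundancy and synergy that hold for all admissible measures. The optimisation need not be solved to obtain such a certificate.

### 4.3 Limitations and future work

The extension of $I_\cap^{\mathrm L}$ to more sources obeys the Williams and Beer axioms, but we do not claim that it is additive beyond two sources. We determine the largest admissible value only when one source is a garbling of the other. The exact value of $\ell$ in Table 2 and the differentiability of $I_\cap^{\mathrm L}$ remain open. Finally, $I_\cap^{\mathrm L}$ violates **(∗)** and **(BP)**, so readers who accept those properties will regard it as a bound rather than as their preferred measure.

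## 5 Conclusion

Non-negativity, source monotonicity and additivity do not single out one bivariate PID, but they do determine a least redundancy. That measure shows that these requirements force mechanistic redundancy and exclude target monotonicity.

## Appendix A: Notation and basic implications

We consider two domains. In the *finite* domain all alphabets are finite. In the *general* domain the variables take values in standard Borel spaces and $I(X_i;Y)<\infty$ for $i=1,2$, so that $C\in[-\infty,\infty)$. Statements hold on either domain unless we say otherwise. We write $h_2$ for binary entropy and $h$ for differential entropy.

For finite sources, the noise in Eq. (1) may be taken finite, because it acts only through the pair of maps $(f(\cdot,K),g(\cdot,K))$.

For general variables we use two standard facts [18]. Mutual information is lower semicontinuous under weak convergence of the joint law. It is also the limit of its values along refining finite partitions that generate the Borel sets. By the second fact, the supremum in Eq. (2) is unchanged if $U,V$ may take values in arbitrary standard Borel spaces.

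For finite-valued $U,V$, the chain rule of mutual information gives

$$C(U,V;YY')=C(U,V;Y)+C(U,V;Y'\mid Y), \tag{4}$$

where the last term is the average of the coinformation under the conditional laws given $Y=y$.

**Lemma 1.**

(a) **(S₀)** and **(M₀)** for up to three sources imply **(RM)** [7].

(b) Every admissible measure satisfies **(NI)** and **(IID)**.

(c) On finite systems, every bivariate measure with **(LP₀)** and **(RM)** extends to any number of sources with **(SR)**, **(S₀)**, **(M₀)** and **(EI)**.

*Proof.* (a) We have $I_\cap(f(X_1),X_2;Y)=I_\cap(f(X_1),X_2,X_1;Y)\le I_\cap(X_1,X_2;Y)$, and likewise for the second source.

(b) Let $0$ denote a constant. By **(LP₀)**, the systems $(K,K;0)$, $(X_1,0;X_1)$ and $(0,X_2;X_2)$ have zero redundancy. Now apply **(AD)** and **(EI)**.

(c) By **(LP₀)**, $I_\cap(Z_1,Z_2;Y)\le I(Z_j;Y)=I_\cap(Z_j,Z_j;Y)$ for $j=1,2$. Call $(Z_1,Z_2)$ a *cover* of $X_1,\dots,X_n$ if each $Z_j$ is a function of some source and each source determines $Z_1$ or $Z_2$. Define the extension as the maximum of $I_\cap(Z_1,Z_2;Y)$ over covers. It satisfies **(SR)**, **(S₀)** and **(EI)**.

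For $n=2$ the pair $(X_1,X_2)$ is a cover. In any cover, the two sources determine either different $Z_j$ or the same one. In both cases **(RM)** and the inequality above bound its value by $I_\cap(X_1,X_2;Y)$. The extension thus agrees with the given measure.

Now take a cover of $n+1$ sources. Either it covers the first $n$, or all of these determine the same $Z_j$, and then $(Z_j,Z_j)$ covers them with a value at least as large. If $X_{n+1}$ determines an earlier source, every cover of the first $n$ also covers all $n+1$. This proves **(M₀)**. ∎

## Appendix B: Proofs regarding the least measure

The next proof conditions on one target, as in the additivity proofs of Ref. [8]. The additional observation is that each system acts as shared noise for the other.

**Lemma 2.** Let $(X_1,X_2;Y)$ and $(X_1',X_2';Y')$ be independent, and let $(U,V)$ be a mask of their product. Then $(U,V)$ is a mask of the first system, and

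$$C(U,V;YY')\le C(U,V;Y)+I_\cap^{\mathrm L}(X_1',X_2';Y').$$

*Proof.* Write $U=f(X_1,X_1',K)$ and $V=g(X_2,X_2',K)$. The variable $X_1'X_2'K$ is independent of the first system, so it can serve as the noise in Eq. (1).

Under the conditional law given $Y=y$, the second system keeps its law and is independent of $X_1X_2K$. Hence $(U,V)$ is then a mask of the second system, with noise $X_1X_2K$. It follows that $C(U,V;Y'\mid Y)\le I_\cap^{\mathrm L}(X_1',X_2';Y')$, and Eq. (4) completes the proof. ∎

**Theorem 1.** The measure $I_\cap^{\mathrm L}$ is admissible. Every measure with **(LP₀)**, **(RM)** and **(NI)**, and in particular every admissible measure, satisfies $I_\cap\ge I_\cap^{\mathrm L}$.

*Proof.* For any mask, **(NI)**, **(RM)** and **(LP₀)** give in turn

$$I_\cap(X_1,X_2;Y)=I_\cap(X_1K,X_2K;Y)\ge I_\cap(U,V;Y)\ge C(U,V;Y). \tag{5}$$

This proves the lower bound.

The definition of $I_\cap^{\mathrm L}$ is symmetric and independent of labels. Constant masks give $I_\cap^{\mathrm L}\ge0$. Taking $U=X_1$ and $V=X_2$, or their quantisations, gives $I_\cap^{\mathrm L}\ge C$. For every mask,

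$$C(U,V;Y)=I(U;Y)-I(U;Y\mid V)\le I(X_1K;Y)=I(X_1;Y),$$

and similarly for $X_2$. Hence **(LP₀)** holds. A mask of $(f(X_1),g(X_2);Y)$ is a mask of $(X_1,X_2;Y)$, which gives **(RM)**.

Masking two independent systems with independent noises adds their coinformations, so $I_\cap^{\mathrm L}$ is superadditive. Lemma 2 shows that it is subadditive. ∎

**Theorem 2.** On finite systems, the following hold. Here $d\ge2$ is the size of the target alphabet.

(a) $I_\cap^{\mathrm L}(X_1,X_2;YY')\le I_\cap^{\mathrm L}(X_1,X_2;Y)+I_\cap^{\mathrm L}(X_1,X_2;Y'\mid Y)$, where the last term is an average over conditional laws.

(b) $I_\cap^{\mathrm L}$ satisfies **(ID)**.

(c) If two laws are within total variation distance $\delta\le1-1/d$, their values of $I_\cap^{\mathrm L}$ differ by at most $4[\delta\log(d-1)+h_2(\delta)]$.

(d) For each integer $m>d$, a finite-dimensional concave maximisation gives $I_\cap^{\mathrm L}$ to within $2\log\frac m{m-d}$.

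(e) $I_\cap^{\mathrm L}$ is the only admissible measure with the following property: for every system and every $\varepsilon>0$, some mask has synergy at most $\varepsilon$ and loses at most $\varepsilon$ of the redundancy.

*Proof.* (a) The noise of a mask remains independent of the system after conditioning on $Y$. Apply Eq. (4).

(b) We have $I_\cap^{\mathrm L}(X_1,X_2;X_1X_2)\ge C(X_1,X_2;X_1X_2)=I(X_1;X_2)$. Part (a) with $Y=X_1$ and $Y'=X_2$, together with **(LP₀)**, bounds it above by $I(X_2;X_1)+I(X_1;X_2\mid X_1)=I(X_1;X_2)$.

(c) Write

$$C(U,V;Y)=H(Y)-H(Y\mid U)-H(Y\mid V)+H(Y\mid UV). \tag{6}$$

Applying the same mask to both laws does not increase their distance. By Ref. [17], a conditional entropy of a $d$-valued variable changes by at most $\delta\log(d-1)+h_2(\delta)$ between such laws. This bounds each of the four terms uniformly over masks.

(d) Let $G$ be the set of distributions on the target alphabet whose entries are positive multiples of $1/m$. Let $w$ be a distribution on pairs of maps $f:\mathcal X_1\to G$ and $g:\mathcal X_2\to G$. It defines a mask whose outputs are distributions. Put

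$$\Phi(w)=H(Y)+\mathbb E\log U(Y)+\mathbb E\log V(Y)+H(Y\mid UV).$$

The law of $(U,V,Y)$ is linear in $w$ and conditional entropy is concave, so $\Phi$ is concave. Gibbs' inequality and Eq. (6) give $\Phi\le I_\cap^{\mathrm L}$.

Conversely, for every distribution $p$ there is $q\in G$ with $q\ge(1-d/m)p$: start from $(\lfloor(m-d)p(y)\rfloor+1)/m$ and distribute any remaining mass. Given a mask, replace each of its two outputs by such a $q$ for the posterior of $Y$ given that output. This does not decrease $H(Y\mid UV)$. Each expected logarithm falls short of the corresponding term of Eq. (6) by at most $\log\frac m{m-d}$.

(e) If a mask has $C(U,V;Y)\ge I_\cap^{\mathrm L}-\varepsilon$, then Eq. (5), applied to $I_\cap^{\mathrm L}$, shows that it has the stated property. Conversely, the property gives $I_\cap(X_1,X_2;Y)\le C(U,V;Y)+2\varepsilon$ for some mask. Hence $I_\cap\le I_\cap^{\mathrm L}$, and Theo. 1 gives equality. ∎

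Write $U\preceq_YX$ if the channel from $Y$ to $U$ is a garbling of the channel from $Y$ to $X$.

**Proposition 1.** If $X_1\preceq_YX_2$, the values of admissible measures on $(X_1,X_2;Y)$ form exactly the interval $[I_\cap^{\mathrm L},\,I(X_1;Y)]$.

*Proof.* Convex combinations of admissible measures are admissible, so it suffices to attain the upper end. We use a version of the BROJA construction [4] that applies on both domains. Let $I_\cap^+$ be the supremum of $C(U,V;Y)$ over all joint laws with finite-valued $U\preceq_YX_1$ and $V\preceq_YX_2$. Then $I_\cap^{\mathrm L}\le I_\cap^+\le\min_iI(X_i;Y)$. Property **(RM)** and superadditivity follow as in Theo. 1.

For independent systems, suppose $U\preceq_{YY'}X_1X_1'$ through a kernel $k(u|x_1,x_1')$. Averaging $k$ over the law of $X_1'$ shows that $U\preceq_YX_1$. Averaging it over the law of $X_1$ given $Y=y$ shows that $U\preceq_{Y'}X_1'$ conditionally on $Y=y$. The same holds for $V$, so Eq. (4) gives subadditivity.

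Thus $I_\cap^+$ is admissible. If $X_1\preceq_YX_2$, taking $U=V$ to be quantisations of $X_1$ gives $I_\cap^+=I(X_1;Y)$. ∎

## Appendix C: Proofs regarding mechanistic redundancy

**Theorem 3.** For a finite system, $I_\cap^{\mathrm L}>0$ if and only if

$$q(x_1,x_2)=\sum_yp(y)p(x_1|y)p(x_2|y)$$

differs from $p(x_1)p(x_2)$. For a binary target, this holds if and only if $I(X_1;Y)>0$ and $I(X_2;Y)>0$.

*Proof.* Suppose first that $q$ is the product distribution. For any mask, $U-X_1-Y$ and $V-X_2-Y$ are Markov chains, so $\sum_yp(y)p(u|y)p(v|y)=p(u)p(v)$. Consequently

$$\tilde p(u,v,y)=\frac{p(u,v)\,p(y)\,p(u|y)\,p(v|y)}{p(u)p(v)}$$

is a probability distribution, and $C(U,V;Y)=-D(p\,\|\,\tilde p)\le0$.

Suppose now that $q$ is not the product distribution. Taking centred indicators, and changing a sign if needed, we find mean-zero functions $\varphi(X_1),\psi(X_2)$ with values in $[-1,1]$ and $\mathbb E_q[\varphi\psi]>0$. Put $a=\mathbb E[\varphi\mid Y]$ and $b=\mathbb E[\psi\mid Y]$. Then $\mathbb Ea=\mathbb Eb=0$ and $\mathbb E[ab]=\mathbb E_q[\varphi\psi]>0$.

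Fix $0<\tau<1$ and $0<\varepsilon<(1-\tau)/2$. We build a mask with outputs $\pm1$, in which the shared noise selects one of four rules.

- With probability $\varepsilon$, $U$ has conditional mean $\varphi(X_1)$ and $V$ is an independent fair sign.
- With probability $\varepsilon$, $V$ has conditional mean $\psi(X_2)$ and $U$ is an independent fair sign.
- With probability $\tau$, $U=V$ is a fresh fair sign.
- Otherwise, $U$ and $V$ are fresh independent fair signs.

Then

$$p(u,v|y)=\tfrac14\big[1+\tau uv+\varepsilon\big(u\,a(y)+v\,b(y)\big)\big].$$

Expand relative entropy to second order in $\varepsilon$. In nats, and up to $O(\varepsilon^3)$ for fixed $\tau$,

$$I(U;Y)=\frac{\varepsilon^2}2\mathbb Ea^2,\qquad I(V;Y)=\frac{\varepsilon^2}2\mathbb Eb^2,\qquad I(UV;Y)=\frac{\varepsilon^2}2\,\frac{\mathbb E[a^2+b^2-2\tau ab]}{1-\tau^2}.$$

Therefore

$$C(U,V;Y)=\frac{\varepsilon^2\tau}{2(1-\tau^2)}\Big(2\,\mathbb E[ab]-\tau\,\mathbb E[a^2+b^2]\Big)+O(\varepsilon^3),$$

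which is positive if we choose first $\tau$ and then $\varepsilon$ small enough.

For a binary target, the last assertion follows from

$$q(x_1,x_2)-p(x_1)p(x_2)=p_Y(0)p_Y(1)\,[p(x_1|1)-p(x_1|0)]\,[p(x_2|1)-p(x_2|0)].\qquad∎$$

**Theorem 4.** Let $X_1,X_2$ be independent $\mathrm{Bern}(\lambda)$ variables with $0<\lambda<1$, and let $Y=X_1\wedge X_2$.

(a) $I_\cap^{\mathrm L}\ge I(X_1;Y)-2\lambda^2$ and $I(X_1;Y)\ge\lambda^2\log(1/\lambda)$. Hence $I_\cap^{\mathrm L}/I(X_1;Y)\ge1-2/\log(1/\lambda)$.

(b) $I_\cap^{\mathrm L}=\lambda^2\log\frac1{4\lambda}+O(\lambda^3)$ as $\lambda\to0$.

(c) For $\lambda=\frac12$, we have $\gamma\le I_\cap^{\mathrm L}<0.111$.

*Proof.* *Lower bounds.* Let $F(m)=m\,h_2(\lambda^2/m)$, so that $I(X_1;Y)=F(1)-F(\lambda)$. Take $K\sim\mathrm{Bern}(t)$, $U=X_1\vee K$ and $V=X_2\vee K$. Since $Y=1$ implies $U=V=1$, Eq. (6) becomes

$$C(U,V;Y)=F(1)-2F\big(t+(1-t)\lambda\big)+F\big(t+(1-t)\lambda^2\big).$$

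For $\lambda=t=\frac12$ this is $h_2(\frac14)-\frac32h_2(\frac13)+\frac58h_2(\frac25)=\gamma$, which proves Eq. (3).

For general $\lambda$, choose $t=\lambda/(1+\lambda)$. The last two arguments of $F$ are then $2\lambda/(1+\lambda)$ and $\lambda$. Since $F'(m)=\log\frac m{m-\lambda^2}$,

$$\frac{\lambda^2\log e}m\le F'(m)\le\frac{\lambda^2\log e}{m-\lambda^2}.$$

Integrating the first inequality gives $I(X_1;Y)\ge\lambda^2\log(1/\lambda)$. Integrating the second gives

$$I(X_1;Y)-C(U,V;Y)=2\Big[F\Big(\frac{2\lambda}{1+\lambda}\Big)-F(\lambda)\Big]\le2\lambda^2\log\frac{2+\lambda}{1+\lambda}\le2\lambda^2.$$

This proves (a), and with it the lower bound in (b).

*Upper bounds.* For any mask, Jensen's inequality conditionally on $Y=y$ gives

$$C(U,V;Y)=\mathbb E\log\frac{p(Y|U)\,p(Y|V)}{p(Y)\,p(Y|U,V)}\le\sum_yp(y)\log\Big(1+\frac{\operatorname{Cov}\big(p(y|U),p(y|V)\big)}{p(y)^2}\Big).$$

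Put $A=\mathbb E[X_1\mid U]$ and $B=\mathbb E[X_2\mid V]$. Then $p(1|U)=\lambda A$ and $p(1|V)=\lambda B$, so both covariances equal $\lambda^2\operatorname{Cov}(A,B)$. Given $K$, the variables $A$ and $B$ are independent. Hence $\operatorname{Cov}(A,B)=\operatorname{Cov}(\mathbb E[A\mid K],\mathbb E[B\mid K])$.

Let $\sigma^2=\lambda(1-\lambda)$ and $s=\operatorname{Var}A=\operatorname{Cov}(A,X_1)$. Functions of $K$ are orthogonal to $X_1-\lambda$, so Bessel's inequality gives

$$\operatorname{Var}\mathbb E[A\mid K]\le s-s^2/\sigma^2\le\sigma^2/4.$$

The same holds for $B$. By the Cauchy–Schwarz inequality, $\operatorname{Cov}(A,B)\le\sigma^2/4$, and therefore

$$I_\cap^{\mathrm L}\le\lambda^2\log\frac{1+3\lambda}{4\lambda}+(1-\lambda^2)\log\Big(1+\frac{\lambda^3(1-\lambda)}{4(1-\lambda^2)^2}\Big).$$

This proves (b). At $\lambda=\frac12$ the bound is $\frac14\log\frac54+\frac34\log\frac{37}{36}<0.111$. ∎

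**Remark 1.** The two inputs of the fair AND gate have the same joint law with the target. Either **(∗)** or **(BP)** would therefore force an admissible redundancy to equal $I(X_1;Y)\approx0.311$. By (c), $I_\cap^{\mathrm L}$ has neither property and differs from $I_\cap^{\mathrm{BROJA}}$.

**Theorem 5.** Consider measures on finite systems that satisfy **(SR)**, **(S₀)**, **(M₀)** and **(EI)** for up to three sources.

(a) **(LP₀)**, **(AD)** and **(TM)** are incompatible, although any two of them are compatible.

(b) The incompatibility persists if **(TM)** is replaced by **(S₁)**, or if **(AD)** is replaced by **(NI)** and **(IID)**.

(c) Under **(LP₀)**, **(NI)** and **(TM)**, independent uniform $n$-bit strings satisfy $I_\cap(X_1,X_2;X_1X_2)\ge\gamma n$.

*Proof.* Property **(RM)** holds by Lemma 1(a). For (c), let $W$ be the bitwise AND of the strings. By **(EI)**, **(TM)**, and Theos. 1 and 4,

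$$I_\cap(X_1,X_2;X_1X_2)=I_\cap(X_1,X_2;WX_1X_2)\ge I_\cap(X_1,X_2;W)\ge I_\cap^{\mathrm L}(X_1,X_2;W)\ge\gamma n.$$

This contradicts **(IID)**. By Lemma 1(b), **(LP₀)** and **(AD)** supply both **(NI)** and **(IID)**. Under **(S₁)**, exchanging the target with a source turns **(RM)** into **(TM)**. This proves all the incompatibilities.

For the pairs, $\min_iI(X_i;Y)$ has **(LP₀)** and **(TM)**. The common-variable measure $I_\cap^\wedge$ has **(TM)** [16] and **(AD)** [8]. The extension of $I_\cap^{\mathrm L}$ given by Lemma 1(c) has **(LP₀)** and **(AD)**. ∎

## Appendix D: Proofs regarding Gaussian systems

The following proof combines additivity with a rotation of independent copies, in the spirit of Geng and Nair [15].

**Theorem 6.** Let $X_1,X_2,Y$ be jointly Gaussian vectors with $I(X_i;Y)<\infty$. Then

$$I_\cap^{\mathrm L}(X_1,X_2;Y)=\max C(A_1X_1+K_1,\;A_2X_2+K_2;\;Y),$$

where $A_1,A_2$ range over square matrices and $(K_1,K_2)$ over jointly Gaussian vectors independent of the system.

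*Proof.* By quantisation, each value on the right is at most $R:=I_\cap^{\mathrm L}(X_1,X_2;Y)$. We construct one that is at least $R$.

We may assume that all variables are centred and that $\operatorname{Cov}Y$ is invertible. Write $Y=B_iX_i+N_i$ with $N_i$ independent of $X_i$. Since $I(X_i;Y)<\infty$, the covariance of $N_i$ is invertible.

*Step 1: rotation.* For each $n\in\{2,4,8,\dots\}$, choose a mask $(U,V)$, depending on $n$, with $C(U,V;Y)\ge R-n^{-2}$. Take $n$ independent copies of the system and its mask. A bar will denote a sum over the copies divided by $\sqrt n$.

Mix the copies of the system by an orthogonal $n\times n$ matrix whose first row has all entries $n^{-1/2}$. The result is again $n$ independent copies, the first being $(\bar X_1,\bar X_2;\bar Y)$. The transformation acts invertibly on each of $X_1^n$, $X_2^n$ and $Y^n$, so $(U^n,V^n)$ is a mask of the rotated product. Lemma 2 and additivity give

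$$nC(U,V;Y)\le C(U^n,V^n;\bar Y)+(n-1)R,$$

and hence

$$C(U^n,V^n;\bar Y)\ge R-1/n. \tag{7}$$

*Step 2: the limiting pair.* Put $S=\mathbb E[X_1\mid U]$ and $T=\mathbb E[X_2\mid V]$. The covariance of $(X_1,X_2,Y,S,T)$ is bounded in $n$. Along a subsequence, to which we now restrict, it converges to that of a centred Gaussian vector $(X_1,X_2,Y,S^*,T^*)$.

The residual of $(X_2,Y)$ after linear regression on $X_1$ is independent of $X_1K$. It is thus uncorrelated with $S$, and hence with $S^*$. Regressing $S^*$ on $X_1$ therefore gives $S^*=A_1X_1+K_1$ with $K_1$ uncorrelated with the whole system. Likewise $T^*=A_2X_2+K_2$. By joint Gaussianity, $(K_1,K_2)$ is independent of the system.

Since $X_1-S$ is uncorrelated with $S$, the same is true in the limit. Thus

$$\Gamma:=\operatorname{Cov}(X_1\mid S^*)=\lim_n\mathbb E\operatorname{Cov}(X_1\mid U).$$

*Step 3: the joint term.* Write $\mathbb E[Y\mid S^*T^*]=D_1S^*+D_2T^*$. The sums $\bar S,\bar T$ are functions of $U^nV^n$, and $(\bar Y,\bar S,\bar T)$ has the same covariance as $(Y,S,T)$. The Gaussian maximum-entropy bound gives

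$$h(\bar Y\mid U^nV^n)\le\tfrac12\log\det\big(2\pi e\operatorname{Cov}(Y-D_1S-D_2T)\big).$$

The right side tends to $h(Y\mid S^*T^*)$, so

$$\liminf_nI(U^nV^n;\bar Y)\ge I(S^*T^*;Y). \tag{8}$$

*Step 4: the individual terms.* Let $\mu_n$ be the conditional law of $\bar X_1-\bar S$ given $U^n$. It is the law of a normalised sum of independent centred vectors. Its covariance and its Lyapunov sum are

$$\Gamma_n=\frac1n\sum_k\operatorname{Cov}(X_{1,k}\mid U_k),\qquad L_n=\frac1{n^2}\sum_k\mathbb E\big[\|X_{1,k}-S_k\|^4\mid U_k\big].$$

Because $\mathbb E\|X_1\|^4<\infty$, we have $\mathbb E\|\Gamma_n-\mathbb E\Gamma_n\|^2+\mathbb EL_n=O(1/n)$, uniformly in the mask. This is summable over powers of two. Placing all $n$ on one probability space, we get $\Gamma_n\to\Gamma$ and $L_n\to0$ almost surely. By the Lindeberg–Feller theorem, $\mu_n$ converges weakly to $\mathcal N(0,\Gamma)$ almost surely.

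Define $\Psi(\mu)=I(\xi;B_1\xi+N_1)$ for $\xi\sim\mu$ independent of $N_1$. This functional is non-negative and weakly lower semicontinuous. Since $\bar N_1$ is independent of $X_1^nU^n$ and distributed as $N_1$,

$$h(\bar Y\mid U^n)=h(N_1)+\mathbb E\,\Psi(\mu_n).$$

By Fatou's lemma, the lower limit of this expression is at least $h(N_1)+\Psi(\mathcal N(0,\Gamma))=h(Y\mid S^*)$. Arguing in the same way for $V$, we obtain

$$\limsup_nI(U^n;\bar Y)\le I(S^*;Y),\qquad\limsup_nI(V^n;\bar Y)\le I(T^*;Y). \tag{9}$$

Eqs. (7)–(9) give $C(S^*,T^*;Y)\ge R$. ∎

**Corollary 1.** Let $X_1,X_2,Y$ be jointly Gaussian scalars with $\operatorname{corr}(X_1,X_2)=\rho$ and $\operatorname{corr}(X_1,Y)=\operatorname{corr}(X_2,Y)=r$, where $0<r^2<1$. Put

$$\kappa=\frac{1-\rho}{2r^2},\qquad x=\min\Big\{r^2,\;\frac2{4\kappa+1+\sqrt{8\kappa^2+1}}\Big\}.$$

Then

$$I_\cap^{\mathrm L}=\frac12\log\frac{1-(\kappa+1)x}{(1-\kappa x)(1-x)^2}. \tag{10}$$

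In particular, $I_\cap^{\mathrm L}=\frac12\log\frac{32}{27}$ when $X_1,X_2$ are independent standard Gaussians and $Y=X_1+X_2$.

*Proof.* Normalise all variances to one. In Step 1 above, let an extra shared fair bit decide whether $f$ and $g$ are exchanged, and append this bit to both outputs. The sources are exchangeable, so the coinformation is unchanged and the mask becomes symmetric. The maximiser then has the form $S^*=\alpha X_1+K_1$, $T^*=\alpha X_2+K_2$ with $\operatorname{Var}K_1=\operatorname{Var}K_2$.

If $\alpha=0$ the coinformation is zero. Otherwise, rescale $S^*$ and $T^*$ to unit variance and put $z=\alpha^2r^2\in(0,r^2]$. Their correlation $c$ satisfies $c\le\alpha^2\rho+1-\alpha^2=1-2\kappa z$, with equality for $K_1=K_2$. Since $S^*-T^*$ is independent of $(S^*+T^*,Y)$,

$$C(S^*,T^*;Y)=-\log(1-z)+\tfrac12\log\Big(1-\frac{2z}{1+c}\Big).$$

This increases with $c$. Hence $I_\cap^{\mathrm L}$ is the maximum over $z\in[0,r^2]$ of the right side of Eq. (10), with $z$ in place of $x$.

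Positive semidefiniteness of the covariance gives $r^2\le1/(\kappa+1)$. On $[0,1/(\kappa+1))$ the derivative has the sign of

$$2\kappa(\kappa+1)z^2-(4\kappa+1)z+1.$$

This convex polynomial is positive at $0$ and non-positive at $1/(\kappa+1)$. Its smallest root is $2/(4\kappa+1+\sqrt{8\kappa^2+1})$, so the maximum is at $z=x$. For the sum of independent sources, $\rho=0$ and $r^2=\frac12$, giving $\kappa=1$ and $x=\frac14$. ∎
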